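# A nearly minimax exponent for $l_2^2$-$l_p^p$ matrix minimization under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the leading constant in the error of the $l_2^2$-$l_p^p$ model for recovering an $m\times n$ matrix of rank at most $r$ from $q$ measurements with Gaussian noise of known variance. The aspect ratio is fixed, $r=o(n)$, and the singular values are arbitrary. For Gaussian measurements with $q/(rn)\to\infty$, the exponent $p=3mn/(m^2+4mn+n^2)$ and an explicit penalty parameter bring the squared error of every global minimizer asymptotically within 0.35% of the minimax bound over all estimators. A majorization algorithm that is given $r$ achieves the same for every operator whose restricted isometry constant tends to zero. For square matrices the exponent is $1/2$. Among penalties whose threshold exceeds the noise spectrum, every exponent outside $(0.49,0.53)$ is worse. For square matrices, $p=1/2$ and Gaussian measurements, we also find the exact error at a suitable penalty when $q/(rn)$ stays in a compact subset of $(4,\infty)$. Tuning by validation then comes within 0.8% of the minimax bound.

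**Keywords:** low-rank recovery; $l_2^2$-$l_p^p$ minimization; minimax error; majorization method; Gaussian comparison

**AMS Subject Classification:** 90C26; 62C20; 60B20

## 1. Introduction

A basic task in low-rank recovery is to estimate a matrix $X_R\in\mathbb R^{m\times n}$ of rank at most $r$ from

$$b=\mathcal A(X_R)+\xi,\qquad \xi\sim N(0,\nu^2I_q),\tag{1}$$

where $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^q$ is linear. Lu, Zhang and Wu [13] studied the model

$$\min_X\Big\{F(X):=\frac12\|\mathcal A(X)-b\|_2^2+\frac\tau p\|X\|_p^p\Big\},\qquad 0<p<1,\tag{2}$$

which lies between rank penalization and nuclear norm penalization. They bounded the nonzero singular values of its local minimizers from below and gave values of $\tau$ that force a small rank. They also designed a smoothing majorization method, whose noiseless tests showed little dependence on $p$. This leaves open how much accuracy (2) gains over its two limiting models, and which $p$ and $\tau$ deliver that gain.

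The known error bounds for Schatten penalties [15], for the nuclear norm [5] and for its non-convex factored form [14] hold up to constant factors, so they cannot compare exponents. Exact constants are available for convex penalties [8–10,17] and for denoising, where $\mathcal A$ is the identity. For square matrices of fixed rank, Gavish and Donoho [11,12] found worst-case squared errors of $6rn\nu^2$ for the nuclear norm, $3rn\nu^2$ for the rank penalty and $2rn\nu^2$ for the optimal shrinker. Romanov and Gavish [16] studied that shrinker numerically for Gaussian measurements. For vectors, Xu *et al.* [19] advocated $p=1/2$, and Zheng *et al.* [20] compared exponents by message passing. The conclusions of [20] about global minimizers rest on the replica method.

In this paper we compute the error of (2) itself. Put $d:=r(m+n)$, $g:=mn/(m+n)^2$ and

$$p_*:=\frac{3g}{1+2g}=\frac{3mn}{m^2+4mn+n^2},\qquad 
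\tau_*:=\frac{3g}{\sqrt{2+g}}\Big(\frac{2-2g}{\sqrt{2+g}}\Big)^{1-p_*}\big(\nu\sqrt{m+n}\big)^{2-p_*}.\tag{3}$$

For $m/n$ fixed and $r=o(n)$, we prove the following asymptotic results.

(a) Let $\mathcal A$ be Gaussian and $q/d\to\infty$. For every $p$, and every $\tau$ whose threshold exceeds the noise spectrum, we give the error and the rank of all global minimizers, provided that the singular values of $X_R$ stay away from the critical value. At $(p_*,\tau_*)$ the squared error is at most $1.0035\,d\nu^2$ for every $X_R$. No estimator can guarantee less than $d\nu^2$. For $m=n$, every exponent outside $(0.49,0.53)$ has a larger worst-case error for all such $\tau$.

(b) A majorization algorithm that is given $r$ attains the same error in logarithmically many steps, for every $\mathcal A$ whose restricted isometry constant of order $3r$ tends to zero.

(c) Let $m=n$, $p=1/2$, and let $\mathcal A$ be Gaussian with $q/(rn)$ in a compact subset of $(4,\infty)$. At a suitable $\tau$ we find the exact error of all global minimizers. With $\tau$ chosen by validation, the squared error is at most $1.008$ times the minimax bound. This range includes $4rn<q<6rn$, where nuclear norm minimization fails even without noise [9].

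Our scalar loss function is the denoising formula of [11,12], and Lemma 3.2 is a uniform version of the outlier theorem of [2]. The proof of (c) matches a Gaussian comparison bound [17] with an iterative construction modelled on [1,3,4]. Vilucchio *et al.* [18] used such a combination for non-convex generalized linear models. The new elements here are the exponent (3), its near optimality, and an inequality (Lemma 5.4) that identifies the global minimum for every spectrum.

Section 2 contains two lower bounds. Section 3 analyses the denoising model and selects $p$. Section 4 treats the algorithm, Section 5 treats global minimizers, and Section 6 closes with some remarks.

The following conventions are used throughout.

- We let $n\to\infty$ with $m/n\in(0,1]$ fixed and $1\le r=o(n)$. The matrix $X_R$ runs through an arbitrary deterministic sequence, with singular values $x_1\ge\dots\ge x_r\ge0$. The symbols $o_P$ and $O_P$ refer to convergence and boundedness in probability. "With high probability" means with probability tending to one.
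- The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.
- The constant $\delta$ is the least number such that $|\,\|\mathcal A(H)\|_2^2-\|H\|_F^2|\le\delta\|H\|_F^2$ whenever $\operatorname{rank}H\le3r$. A deterministic $\mathcal A$ with $\delta\to0$ is a *near-isometry*.
- The operator $\mathcal A$ is *Gaussian* if its coefficients are independent $N(0,1/q)$ variables, independent of $\xi$. Then $\delta=o_P(1)$ when $q/d\to\infty$ [5].
- We write $\varphi(\sigma):=\tau\sigma^p/p$, $\varphi(X):=\sum_i\varphi(\sigma_i(X))$ and $\Delta\varphi(H):=\varphi(X_R+H)-\varphi(X_R)$.
- The matrix $W$ is $m\times n$ with independent $N(0,1/(m+n))$ entries.

## 2. Lower bound analysis

This section bounds from below the nonzero singular values of minimizers, and then the error of an arbitrary estimator. The first bound follows the argument of [7] and [13, Theorem 2.7].

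**Lemma 2.1.** *If $\delta\le1$, every nonzero singular value of a local minimizer of (2) is at least $L:=(\tau(1-p)/2)^{1/(2-p)}$.*

*Proof.* Vary one nonzero singular value $\sigma$, keeping its singular vectors $u,v$ fixed. The second derivative $\|\mathcal A(uv^{\mathrm T})\|_2^2-\tau(1-p)\sigma^{p-2}$ is nonnegative, and its first term is at most $2$. ∎

The second bound is the familiar oracle bound (compare [5,8]), stated in probability.

**Theorem 2.2.** *Let $B:=d\nu^2$ if $\mathcal A$ is a near-isometry. Let $B:=d\nu^2q/(q-d)$ if $\mathcal A$ is Gaussian and $\liminf q/d>1$. For every estimator $\hat X$ and every $\varepsilon>0$, there are matrices $X_R$ of rank $r$ for which $\|\hat X-X_R\|_F^2\ge(1-\varepsilon)B$ with high probability.*

*Proof.* Partition matrices after the first $r$ rows and columns. Let $\mathcal T$ be the space of matrices $H$ with $H_{22}=0$. Its dimension is $d'=r(m+n-r)\sim d$. Draw $H\sim N(0,\lambda I_{\mathcal T})$ and take the rank $r$ matrix

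$$X_R=\begin{pmatrix}SI_r+H_{11}&H_{12}\\ H_{21}&H_{21}(SI_r+H_{11})^{-1}H_{12}\end{pmatrix}.$$

For fixed $n$ and $\lambda$, the last block tends to zero as $S\to\infty$. After the known term is subtracted, the experiment therefore converges in total variation to the linear model $b=\mathcal A(H)+\xi$.

In that model the posterior of $H$ is Gaussian. By Anderson's inequality, among balls of a given radius it gives the most mass to the one centred at its mean. Letting $\lambda\to\infty$, we obtain for every $\rho>0$

$$\inf_{X_R}\mathbb P(\|\hat X-X_R\|_F^2<\rho)\le\mathbb P(\|Z\|_F^2\le\rho),\qquad Z\sim N\big(0,\nu^2(\mathcal A_{\mathcal T}^*\mathcal A_{\mathcal T})^{-1}\big),$$

where $\mathcal A_{\mathcal T}$ is the restriction of $\mathcal A$ to $\mathcal T$.

Elements of $\mathcal T$ have rank at most $2r$, so $\|Z\|_F^2=(1+o_P(1))d\nu^2$ for a near-isometry. For Gaussian $\mathcal A$, $\|Z\|_F^2$ has Hotelling's distribution $q\nu^2\chi^2_{d'}/\chi^2_{q-d'+1}$. In both cases $\|Z\|_F^2/B\to1$ in probability. ∎

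## 3. The denoising model

In this section we first study the loss caused by one singular value, and then show that this loss governs the matrix problem. Multiplying $X_R,b,\nu$ by $\lambda$ and $\tau$ by $\lambda^{2-p}$ multiplies the minimizers of (2) by $\lambda$. Until Section 5.2 we therefore normalize $\nu^2=1/(m+n)$, so that $d\nu^2=r$, and keep $p$ and $\tau$ fixed.

### 3.1 *The scalar model and the choice of $p$*

For $a>0$ and $z\ge0$, define

$$\psi(a,z):=\min_{\sigma\ge0}\Big\{\frac a2\sigma^2-z\sigma+\varphi(\sigma)\Big\},\qquad 
\kappa:=\frac{2(1-p)}{2-p},\qquad s_0:=\Big(\frac{2\tau(1-p)}p\Big)^{1/(2-p)},\qquad y_0:=\frac{s_0}\kappa .$$

Minimizing $a\sigma/2+\varphi(\sigma)/\sigma$ shows that

$$\psi(a,z)=0\iff z\le y_0a^{\kappa/2}.\tag{4}$$

Every minimizer is at most $z/a$, so $\psi(a,z)$ is $1/(2a)$-Lipschitz as a function of $z^2$. For $a=1$, a minimizer is $\eta(z):=0$ if $z<y_0$. If $z\ge y_0$, a minimizer is the root $\eta(z)\ge s_0$ of $\sigma+\tau\sigma^{p-1}=z$.

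Let

$$y(x):=\sqrt{x^2+1+g/x^2}\quad(x\ge g^{1/4}),\qquad y(x):=\sqrt{1+2\sqrt g}\quad(0\le x\le g^{1/4}).\tag{5}$$

The number $y(0)$ is the limit of $\|W\|$. We call $\tau$ *admissible* if $y_0>y(0)$, and then define the critical value $x_0$ by $y(x_0)=y_0$. The scalar estimate and its loss are

$$s(x):=\eta(y(x)),\qquad \ell(x):=x^2+s(x)^2-2x\,s(x)\,y'(x).\tag{6}$$

**Theorem 3.1.**

(1) *For $(p,\tau)=(p_*,\tau_*)$, the parameter $\tau$ is admissible, $x_0=1$, $\ell$ is continuous, and $\sup\ell\le M:=1.0035$.*

(2) *Let $m=n$ and let $\tau$ be admissible. Then $\sup\ell\ge3/2-p$ if $p\le1/2$, and $\sup\ell\ge1.0039$ if $p\ge0.53$.*

*Proof.* (1) Since $\tau=(y_0-s_0)s_0^{1-p}$, the choice (3) means that $y_0=\sqrt{2+g}=y(1)$ and $s_0=2(1-g)/y_0$. For $x<1$ we have $\ell(x)=x^2$.

For $x\ge1$, put

$$u:=g/x^2\in(0,g],\qquad \zeta:=y-s=\tau s^{p-1},\qquad w:=y\zeta,\qquad w_1:=2g+u,\qquad w_2:=2-2g+3u.$$

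Using $xyy'=x^2-u$ and $uy^2=g+u+u^2$, we find

$$y^2(\ell-1)=w^2-2(1+2u)w+3(g+u+u^2)=(w-w_1)(w-w_2)-(1-4g)(g-u).\tag{7}$$

At $x=1$ we have $u=g$ and $w=w_1=3g$. Hence $\ell(1)=1$, and $\ell$ is continuous.

We claim that $w\ge w_1$. The quantity $w-w^2/y^2=\tau s^p$ increases with $x$. On the other hand,

$$w_1-\frac{w_1^2}{y^2}=2g+(1-4g)\Big(\frac1u+\frac u{g+u}\Big)^{-1}$$

is nondecreasing in $u$, and hence nonincreasing in $x$. The two quantities agree at $x=1$. The map $z\mapsto z-z^2/y^2$ is increasing on $[0,w_1]$, because $w_1\le3/4<y^2/2$. This proves the claim.

By (7), $\ell\le1$ unless $w>w_2$, and $w_2\ge3/2$. If $w>w_2$, then

$$y^2(\ell-1)\le(w-2g)(w-2+2g)\le(w-\tfrac12)(w-\tfrac32).$$

Since $p\le1/2$, both $\zeta$ and $s\zeta^2$ are largest at $x=1$. Therefore

$$\zeta\le\frac{3g}{\sqrt{2+g}}\le\frac12,\qquad s\zeta^2\le\frac{18g^2(1-g)}{(2+g)^{3/2}}\le\frac14 .$$

Thus $\frac32\zeta<w\zeta\le\frac14+\zeta^3$. This gives $\zeta<1/5$, and then $w\zeta<0.258$. As $1/y=\zeta/w$,

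$$\ell-1\le0.258^2\max_{w\ge3/2}\frac{(w-\frac12)(w-\frac32)}{w^4}<0.258^2\cdot0.0516<0.0035 .$$

The maximum is attained at $w=(3+\sqrt3)/2$.

(2) Now $g=1/4$. For $x\ge x_0$ we have $y=x+1/(2x)$ and, with $\zeta:=y-s$,

$$\ell=(s-x)^2+\frac sx=1+\Big(\zeta-\frac1{2x}\Big)\Big(\zeta-\frac3{2x}\Big).\tag{8}$$

The one-sided limits of $\ell$ at $x_0$ are

$$x_0^2\qquad\text{and}\qquad(1-\kappa)^2x_0^2+\kappa^2+\frac{\kappa^2+2\kappa}{4x_0^2}.$$

They agree when $x_0^2=3/2-p$. If $p\le1/2$, then $\kappa\ge2/3$, and the second limit decreases in $x_0^2$ on $(0,3/2]$. So one of the two is at least $3/2-p$.

Let $p\ge0.53$. Admissibility gives $\tau>(1-\kappa)\kappa^{1-p}2^{1-p/2}$. This bound has logarithmic derivative $1/p-\log\kappa-\frac12\log2>0$, and it exceeds $0.486$ at $p=0.53$. If $x_0>30$, then $\ell(30)=900$. Otherwise, at $x=30$,

$$\zeta\ge\tau y^{p-1}\ge0.486\,(30+\tfrac1{60})^{-0.47}>0.098,$$

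and (8) gives $\ell(30)>1.0039$. ∎

*Remark 1.* The exponent $p_*$ is the one for which both one-sided limits of the loss at the jump can equal the minimax value $1$. For square matrices this is the equation $3/2-p=1$.

### 3.2 *From scalars to matrices*

The next lemma allows the rank and the singular values to grow with $n$.

**Lemma 3.2.** *There are numbers $\varepsilon_n\to0$ such that, with high probability, $W=(1+\varepsilon_n)E+E'$, where $\operatorname{rank}E'\le r$, $\|E'\|\le\varepsilon_n$, $\|E\|\le y(0)$, $\langle E,X_R\rangle=0$, and*

$$\sup_{a\ge0}\ \max_{i\le r}\ |\sigma_i(aX_R+E)^2-y(ax_i)^2|=o_P(1).\tag{9}$$

*Proof.* By orthogonal invariance, take $X_R$ diagonal. Let $E'$ retain only the upper left $r\times r$ block of $W$. Then $\|E'\|=O_P(\sqrt{r/n})$. Write

$$Y:=X_R+W-E'=\begin{pmatrix}\Sigma&B\\ C&D\end{pmatrix},\qquad 
\mathcal B:=\begin{pmatrix}0&B\\ C^{\mathrm T}&0\end{pmatrix},\qquad 
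\mathcal D:=\begin{pmatrix}0&D\\ D^{\mathrm T}&0\end{pmatrix}.$$

Fix $\varepsilon>0$ and let $\lambda\ge y(0)+\varepsilon$. With high probability $\|D\|<y(0)+\varepsilon/2$. By additivity of inertia, the number of singular values of $Y$ above $\lambda$ is then the number of positive eigenvalues of

$$\begin{pmatrix}-\lambda I&\Sigma\\ \Sigma&-\lambda I\end{pmatrix}+\mathcal B(\lambda I-\mathcal D)^{-1}\mathcal B^{\mathrm T}.$$

The series $\lambda(\lambda I-\mathcal D)^{-1}=\sum_j(\mathcal D/\lambda)^j$ converges uniformly in $\lambda$. For each fixed $j$, the Hanson–Wright inequality and a net in $\mathbb R^{2r}$ show that $\mathcal B\mathcal D^j\mathcal B^{\mathrm T}$ is within $O_P(\sqrt{r/n})$ of its conditional mean given $D$. Hence the Marchenko–Pastur law gives, uniformly in $\lambda$ and in operator norm,

$$\mathcal B(\lambda I-\mathcal D)^{-1}\mathcal B^{\mathrm T}=\operatorname{Diag}(\mu_1I_r,\mu_2I_r)+o_P(1)/\lambda .$$

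Here $\mu_1,\mu_2>0$ are $O(1/\lambda)$ and solve $\mu_1(\lambda-\mu_2)=n/(m+n)$ and $\mu_2(\lambda-\mu_1)=m/(m+n)$.

Put $\theta^2:=(\lambda-\mu_1)(\lambda-\mu_2)$. The two equations give $\lambda^2=\theta^2+1+g/\theta^2$. Continuity from $\lambda=\infty$ shows that $\theta>g^{1/4}$, so $\lambda=y(\theta)$.

Without the error term, the matrix above splits into $2\times2$ blocks, and the $i$th block has a positive eigenvalue exactly when $x_i^2>\theta^2$. Bounding the error above and below by multiples of the identity changes $\theta^2$ by $o_P(1)$. The function $y(x)^2$ is $1$-Lipschitz in $x^2$. Also, $\sigma_r(Y)\ge\sigma_r(D)=y(0)-o_P(1)$. Letting $\varepsilon\downarrow0$, we get

$$\max_{i\le r}|\sigma_i(Y)^2-y(x_i)^2|=o_P(1),$$

with an error that does not depend on $\Sigma$.

Finally, take $\varepsilon_n\to0$ slowly and set $E:=(W-E')/(1+\varepsilon_n)$. Then (9) follows, because $y((1+\varepsilon)x)^2/(1+\varepsilon)^2=y(x)^2+O(\varepsilon)$ uniformly in $x$. ∎

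Off the event of the lemma we set $E=0$. Define

$$e(x;a,c):=\frac a2x^2-\varphi(x)+\psi\big(a,c\,y(ax/c)\big).\tag{10}$$

Uniformly over all $a,c>0$ with $c\,y(0)\le y_0a^{\kappa/2}$, we have

$$\min_H\Big\{\frac a2\|H\|_F^2-c\langle E,H\rangle+\Delta\varphi(H)\Big\}=\sum_{i\le r}e(x_i;a,c)+o_P(r)\frac{c^2}a.\tag{11}$$

Indeed, by von Neumann's trace inequality the left side equals $\frac a2\|X_R\|_F^2-\varphi(X_R)+\sum_j\psi(a,\sigma_j(aX_R+cE))$. The terms with $j>r$ vanish by (4). For the others, use (9) and the Lipschitz bound on $\psi$.

We also need the inequality

$$\Delta\varphi(H)\ge\varphi(H)-Cr^{1-p/2}\|H\|_F^p.\tag{12}$$

To prove it, use $\sigma_j(X_R+H)\ge\sigma_{j+r}(H)$ for $j>r$. The remaining sums, $\sum_{j\le2r}\varphi(\sigma_j(H))$ and $\sum_{j\le r}\varphi(|\sigma_j(X_R+H)-x_j|)$, are at most $Cr^{1-p/2}\|H\|_F^p$ by the inequalities of Hölder and Mirsky.

Put $N:=\mathcal A^*(\xi)$. The denoising model is to minimize

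$$\Lambda(H):=\tfrac12\|H\|_F^2-\langle N,H\rangle+\Delta\varphi(H).$$

Let $\mathcal A$ be a near-isometry and let $\tau$ be admissible. The Sudakov–Fernique inequality gives $\mathbb E\|N\|\le\sqrt{1+\delta}\,y(0)$. By Gaussian concentration, $\|N\|\le y(0)+o_P(1)$, and $\|N\|$ has bounded moments. Choose $a<1$ with $y_0a^{\kappa/2}>y(0)$. Applying (4) to each singular value of $H$, and using (12), we obtain constants $c_0,C>0$ such that with high probability

$$\Lambda(H)\ge c_0\big(\|H\|_F^2+\|H\|_*\big)-Cr\qquad\text{for all }H.\tag{13}$$

**Theorem 3.3.** *Let $\mathcal A$ be a near-isometry, let $\tau$ be admissible, and suppose that $\Lambda(\hat X-X_R)\le\min\Lambda+o_P(r)$. Then:*

(1) *$\|\hat X-X_R\|_F^2\le r\sup\ell+o_P(r)$.*

(2) *If $\ell$ is continuous, or if $\liminf\min_i|x_i-x_0|>0$, then $\|\hat X-X_R\|_F^2=\sum_i\ell(x_i)+o_P(r)$.*

(3) *If $\liminf\min_i|x_i-x_0|>0$, the number $n_L(\hat X)$ of singular values of $\hat X$ that are at least $L$ equals $\#\{i:x_i>x_0\}+o_P(r)$.*

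*Proof.* Fix $a$ close to $1$. Let $V(a)$ be the minimum of $\Lambda(H)+\frac{a-1}2\|H\|_F^2$ subject to $\operatorname{rank}(X_R+H)\le r$. With high probability the constraint does not change the minimum, by (4), von Neumann's inequality and $\sigma_{r+1}(aX_R+N)\le\|N\|$.

By (12), constrained minimizers satisfy $\|H\|_F\le C\sqrt r(1+\|N\|)$. It follows that $|V(a)|\le Cr(1+\|N\|)^2$. The Gaussian Poincaré inequality also gives $\operatorname{Var}V(a)=O(r/n)$.

Two feasible matrices differ by a matrix of rank at most $2r$. The Sudakov–Fernique inequality, applied to processes with equal means, therefore places $\mathbb EV(a)$ between the expectations obtained by replacing $N$ with $\sqrt{1+\delta}\,W$ and with $\sqrt{1-\delta}\,W$. On the relevant matrices $H$, replacing either of these by $E$ changes the objective by $o_P(r)$. So (11) and uniform integrability yield

$$V(a)=\sum_ie(x_i;a,1)+o_P(r).\tag{14}$$

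Testing $V(1\pm h)$ with $\hat X-X_R$ gives, for fixed small $h>0$,

$$\frac2h\big(V(1+h)-V(1)\big)-o_P(r)\le\|\hat X-X_R\|_F^2\le\frac2h\big(V(1)-V(1-h)\big)+o_P(r).$$

For almost every $a$,

$$2\partial_ae(x;a,1)=x^2+\sigma^2-2x\sigma\,y'(ax),$$

where $\sigma$ attains $\psi(a,y(ax))$. At $a=1$ this is $\ell(x)$. As $x\to\infty$, we have $\sigma=x+O(x^{p-1})$ and $y'(ax)=1-1/(2a^2x^2)+O(x^{-4})$, so the expression tends to $a^{-2}$ uniformly. It is thus jointly continuous for $a$ near $1$ and $x\in[0,\infty]$, except across the threshold curve through $(1,x_0)$, where it has one-sided limits. Letting $h\downarrow0$ proves (1) and (2).

For (3), repeat the proof of (14) at $a=1$, adding $\lambda n_L(X_R+H)$ to the objective and taking infima. Note that $L<s_0$. For small $|\lambda|$, the scalar threshold stays above $y(0)$ and the Lipschitz bound on $\psi$ persists. Since the $x_i$ stay away from $x_0$, the right side of (14) changes by exactly $\lambda\#\{i:x_i>x_0\}$. Testing with $\hat X-X_R$ for both signs of $\lambda$ completes the proof. ∎

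## 4. The majorization algorithm

We now show that a simple iteration reaches the error in Theorem 3.3. It majorizes the least squares term on matrices of rank at most $r$ and keeps the penalty exact.

**Algorithm.**

*Step 0:* Choose $\rho\ge1+\delta$. Set $X^0:=0$ and $j:=0$.

*Step 1:* Compute

$$X^{j+1}\in\operatorname*{arg\,min}_{\operatorname{rank}X\le r}\Big\{\langle\mathcal A^*(\mathcal A(X^j)-b),X\rangle+\frac\rho2\|X-X^j\|_F^2+\varphi(X)\Big\}.\tag{15}$$

*Step 2:* Increase $j$ by one and return to Step 1.

Problem (15) is solved by one truncated singular value decomposition and $r$ scalar minimizations.

**Theorem 4.1.** *Let $\mathcal A$ be a near-isometry, let $\tau$ be admissible, and let $\rho\to1$. If $j\ge1+\log_2(1+\|X_R\|_F/\sqrt r)$, then $X^j$ satisfies conclusions (1)–(3) of Theorem 3.3, and $n_L(X^j)=\operatorname{rank}X^j$ for large $n$.*

*Proof.* Put $H^j:=X^j-X_R$ and $\varepsilon:=\delta+\rho-1\to0$. Up to a constant, the objective of (15) at $X=X_R+H$ is

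$$\Lambda(H)+\frac{\rho-1}2\|H\|_F^2+\langle(\mathcal A^*\mathcal A-\rho I)H^j,H\rangle .$$

Every linear combination of $H^j$ and $H$ has rank at most $3r$. By polarization, the last term is at most $\varepsilon\|H^j\|_F\|H\|_F$ in absolute value.

Comparing $H^{j+1}$ with $H=0$ and using (13), we get

$$\|H^{j+1}\|_F\le(\varepsilon/c_0)\|H^j\|_F+C'\sqrt r .$$

Hence $\|H^{j-1}\|_F$ and $\|H^j\|_F$ are $O_P(\sqrt r)$ for the stated $j$.

Let $H^\circ$ minimize $\Lambda$. With high probability it is feasible, and (13) gives $\|H^\circ\|_F=O_P(\sqrt r)$. Comparing $H^j$ with $H^\circ$ gives $\Lambda(H^j)\le\min\Lambda+o_P(r)$, so Theorem 3.3 applies. The nonzero singular values produced by (15) are at least $s_0\rho^{-1/(2-p)}$, which exceeds $L$ for large $n$. ∎

## 5. Global minimizers under Gaussian measurements

In this section $\mathcal A$ is Gaussian, and we study (2) without any rank constraint. Put

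$$k:=q/(m+n),\qquad R(H):=(\|H\|_F^2+q\nu^2)^{1/2}.$$

**Lemma 5.1.** *Let $k\ge r$ and $\nu\ge0$. There are numbers $\varepsilon_n\to0$ such that, for every deterministic closed set $S$, continuous function $\Phi$ and number $v$,*

$$\mathbb P\Big(\inf_{S}\big\{\tfrac12\|\mathcal A(H)-\xi\|_2^2+\Phi(H)\big\}<v\Big)\le
2\,\mathbb P\Big(\inf_{S}\Big\{\tfrac12\Big((1-\varepsilon_n)R(H)-\frac{\langle E,H\rangle}{\sqrt k}\Big)_+^2+\Phi(H)\Big\}\le v\Big)+\varepsilon_n .$$

*Proof.* We use Gordon's inequality in the following form [17]. Let $G,\gamma,\gamma'$ have independent standard Gaussian entries. For $h,z$ in compact sets and $\phi$ continuous,

$$\mathbb P\big(\min_h\max_z\{z^{\mathrm T}Gh+\phi(h,z)\}<v\big)\le2\,\mathbb P\big(\min_h\max_z\{\|h\|_2\gamma^{\mathrm T}z-\|z\|_2\gamma'^{\mathrm T}h+\phi(h,z)\}\le v\big).$$

Apply it with $h=(\nu\sqrt q,H)/\sqrt q$ and $\phi=\Phi(H)-\|z\|_2^2/2$, and exhaust both domains by compact sets. The resulting comparison objective is

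$$\tfrac12\big((1+o_P(1))R(H)-\langle W,H\rangle/\sqrt k\big)_+^2+\Phi(H),$$

where the error is uniform in $H$. Insert the decomposition of Lemma 3.2. The factor $1+\varepsilon_n\ge1$ can be taken out of the positive part, and $|\langle E',H\rangle|/\sqrt k=o(1)R(H)$. ∎

### 5.1 *Many measurements per degree of freedom*

**Theorem 5.2.** *Let $q/d\to\infty$ and let $\tau$ be admissible. Every global minimizer $\hat X$ of (2) satisfies conclusions (1)–(3) of Theorem 3.3, and $n_L(\hat X)=\operatorname{rank}\hat X$ with high probability.*

*Proof.* Here $q\nu^2=k$ and $r=o(k)$. Put $\hat H:=\hat X-X_R$. We first show that $\|\hat H\|_F^2=o_P(k)$.

Given $H$, write $R(H)=t\sqrt k$ with $t\ge1$. Set $c:=t^{p-1}$ and $a:=t^{p-2}$, so that $c=a^{\kappa/2}$. By (4),

$$\varphi(H)-c\langle E,H\rangle\ge-\frac a2\|H\|_F^2=-\frac{ak}2(t^2-1).$$

Use this together with (12) and $\frac12z_+^2\ge c\sqrt k\,z-kc^2/2$. The comparison objective of Lemma 5.1, with $\Phi=\Delta\varphi$, is then at least

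$$\frac k2+\frac k2(t^p-1)(1-t^{p-2})-o(k)\,t^p .$$

On $\{\|H\|_F^2\ge\varepsilon k\}$ this exceeds $k/2$ by a fixed multiple of $k$. The original objective at $H=0$ is $k/2+o_P(k)$. Hence $\|\hat H\|_F^2=o_P(k)$.

Next apply Lemma 5.1 with $\nu=0$, $v\uparrow0$ and

$$\Phi(H)=-\tfrac12\big((1-\varepsilon_n)\|H\|_F-\sqrt{2/k}\,\|H\|_*\big)_+^2 .$$

The comparison objective is nonnegative, since $\|E\|\le\sqrt2$. So, with high probability and for all $H$,

$$\|\mathcal A(H)\|_2^2\ge(1-2\varepsilon_n)\|H\|_F^2-3\|H\|_F\|H\|_*/\sqrt k .$$

Now $F(X_R+H)-F(X_R)=\Lambda(H)+\frac12(\|\mathcal A(H)\|_2^2-\|H\|_F^2)$. Compare $\hat H$ with the minimizer $H^\circ$ of $\Lambda$. With high probability $H^\circ$ has rank at most $2r$, and its squared norm is $O_P(r)$. Since $\delta=o_P(1)$,

$$\Lambda(\hat H)-o_P(1)\big(\|\hat H\|_F^2+\|\hat H\|_*\big)\le\min\Lambda+o_P(r).$$

As $\min\Lambda\le0$, (13) gives $\|\hat H\|_F^2+\|\hat H\|_*=O_P(r)$. Therefore $\Lambda(\hat H)\le\min\Lambda+o_P(r)$. Theorem 3.3 applies conditionally on $\mathcal A$, and Lemma 2.1 identifies $n_L$ with the rank. ∎

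For bounded $r$, conclusion (3) determines the rank exactly with high probability. Undoing the normalization gives our first main result.

**Corollary 5.3.** *Let $\hat X$ be an estimate as in Theorem 4.1 or Theorem 5.2. For $(p,\tau)=(p_*,\tau_*)$ and every $X_R$,*

$$\|\hat X-X_R\|_F^2\le(1.0035+o_P(1))\,d\nu^2 .$$

*No estimator satisfies this bound for all $X_R$ with a constant below $1$. If $m=n$ and $p\notin(0.49,0.53)$, then for every fixed admissible normalized $\tau$ the displayed bound fails for some $X_R$.*

*Proof.* The first two assertions follow from Theorems 3.1(1) and 2.2. For the last, use Theorem 3.1(2) to choose $x\ne x_0$ with $\ell(x)>1.0035$, and take all $x_i$ equal to $x$. ∎

### 5.2 *A bounded number of measurements per degree of freedom*

Let $m=n$ and $p=1/2$. From now on $\varphi(\sigma)=\sqrt\sigma$, and $\psi,\eta,s,\ell,e$ refer to this penalty, which is the normalized choice (3). Thus $y(0)=\sqrt2$, $y_0=3/2$ and $s_0=x_0=1$.

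Put $f(x):=s(x)/x$, with $f(0):=0$. By (8) and (10),

$$e(x;1,1)=\tfrac12\ell(x)-f(x)+\sqrt{s(x)}-\sqrt x.\tag{16}$$

For $t>0$, define

$$t_1:=\frac{27}{16\sqrt2}=1.193\ldots,\qquad c:=\min\{1,\sqrt{t_1/t}\},\qquad a:=\frac ct,\qquad K(t):=(ct-1)(1-a).$$

Then $K(t)>0$ for $t\neq1$. The inequality $c^2t\le t_1$ is exactly the condition required in (11). The next lemma will rule out competing minima at all scales.

**Lemma 5.4.** *For all $x\ge0$ and $t>0$,*

$$J(x,t):=K(t)+\frac{f(x)}2(c^2-1)+\frac{\ell(x)}2(1-a)+e(x;a,c)-e(x;1,1)\ge0 .$$

*Proof.* For $x<1$ we have

$$J(x,t)=K+\psi(a,cy(x/t)),\qquad\text{whereas}\qquad J(1,t)=K+\psi(a,cy(1/t))+\tfrac12(c^2-1).$$

Thus $J(x,t)\ge J(1,t)$, and we may assume $x\ge1$.

Write $s(x)=v^2$ with $v\ge1$. Then $x+\frac1{2x}=v^2+\frac1{2v}$. The right side lies between $v^2+\frac1{2v^2}$ and $v^3+\frac1{2v^3}$. Consequently

$$v^2\le x\le v^3,\qquad 0\le1-f=\frac1{2x}\Big(\frac1v-\frac1x\Big)\le\frac12\big(x^{-4/3}-x^{-2}\big)\le\frac2{27}.\tag{17}$$

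*Case 1: $t\le t_1$.* Here $c=1$, $a=1/t$ and $K=(t-1)^2/t$. Write the variable in the definition of $\psi$ as $u^2$, with $u\ge0$, and put

$$h:=u^2-v^2,\qquad\theta:=t-1,\qquad\lambda:=\frac1{v(u+v)^2}\le1 .$$

Direct expansion gives

$$(u^2-x)^2-\frac{u^2}x+2u-\big[(v^2-x)^2-f+2v\big]=(1-\lambda)h^2,\qquad 
(u^2-x)^2+\frac{u^2}x-\ell=h^2+\Big(\frac2x-\frac1v\Big)h .$$

Since $y(z)\le z+1/(2z)$ for all $z>0$, these identities yield $2tJ\ge\min_uQ$, where

$$Q:=(1-\lambda)h^2-\theta h\Big(\lambda h+\frac2x-\frac1v\Big)+\theta^2\Big(2-\frac{u^2}x\Big).$$

Suppose that $h\le0$. Then $2-u^2/x\ge1$, and

$$\lambda h+\frac2x-\frac1v=\frac{2u}{v(u+v)}-2\Big(\frac1v-\frac1x\Big).$$

Both $u/(v(u+v))$ and $1/v-1/x$ lie in $[0,\sqrt{1-\lambda}]$. Indeed, $1-\lambda\ge u^2/(u+v)^2$, and $1/v-1/x\le1-v^{-3}\le1-\lambda$ by (17). Hence $Q\ge(\sqrt{1-\lambda}\,|h|-|\theta|)^2\ge0$.

Suppose that $h>0$. Then $\lambda\le1/4$ and $u^2/x\le1+h/x$, so

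$$Q\ge\Big(1-\frac t4\Big)h^2-\theta h\Big(\frac{1+t}x-\frac1v\Big)+\theta^2 .$$

The coefficient $(1+t)/x-1/v$ lies in $[-1,t]$, and $\max\{1,t\}^2\le4-t$. So $Q\ge0$ again.

*Case 2: $t>t_1$.* By Case 1 it suffices to show that $\partial_tJ\ge0$. Rescaling the variable in $\psi$ gives

$$e(x;a,c)+\sqrt x=\sqrt{t_1t}\;\tilde e(x/t),\qquad 
\tilde e(z):=\min_{\sigma\ge0}\Big\{\tfrac12(\sigma^2+z^2)-\sigma y(z)+\sqrt{\sigma/t_1}\Big\}.$$

Its derivative in $t$ is $-c\,\gamma(x/t)$, where $\gamma(z):=z\tilde e'(z)-\tilde e(z)/2$. We claim that $\gamma\le3/8$.

The scalar problem defining $\tilde e$ has threshold $\sqrt2$ and jump $\sigma_1:=2\sqrt2/3$. For $z<1/\sqrt2$ we have $\tilde e=z^2/2$, so $\gamma=3z^2/4\le3/8$. For $z>1/\sqrt2$, the minimizer $\sigma\ge\sigma_1$ satisfies

$$\sigma+\frac{\sqrt2}3w=z+\frac1{2z},\qquad w:=\sqrt{\sigma_1/\sigma},$$

and the envelope theorem gives $\gamma=\frac34(\sigma-z)^2+\sigma/(4z)$.

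Put $\chi:=\sqrt2z>1$. The left side of the stationarity equation increases in $\sigma$. At $\sigma=\sigma_1\chi$ it equals $\sqrt2(2\chi+\chi^{-1/2})/3$, which is at least the right side $\sqrt2(\chi+\chi^{-1})/2$. Thus $\sigma\le4z/3$ and $w\ge1/\chi$. It follows that

$$\sigma-z=\sqrt2\Big(\frac1{2\chi}-\frac w3\Big)\le\frac{\sqrt2}6 .$$

Also $z\le3\sigma/2$, which gives $z-\sigma\le\sqrt2(w/3-w^2/4)\le\sqrt2/9$. Therefore $\gamma\le\frac1{24}+\frac13=\frac38$, as claimed.

Finally, use $\ell\ge f$, (17) and $ct\ge t_1$. For almost every $t>t_1$,

$$\frac{\partial_tJ}c=\frac12-\gamma+\frac{(2-f)c}{2t}-\frac{3(2-\ell)}{4t^2}
\ge\frac18-(2-f)\frac{3-2ct}{4t^2}\ge\frac18-\frac{29}{27}\cdot\frac{3-2t_1}{4t_1^2}>0.009 .\qquad∎$$

The comparison bound must be matched by a feasible point. The next lemma constructs one by Gaussian conditioning, as in [1,3,4]. We give the proof because the number of measurements here is negligible compared with the dimension.

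**Lemma 5.5.** *Let $q,D\to\infty$. Let $G\in\mathbb R^{q\times D}$ and $Z\in\mathbb R^D$ each have independent $N(0,1/q)$ entries. Let $\Theta:\mathbb R^D\to\mathbb R^D$ have uniformly bounded Lipschitz constants, and suppose that*

$$\|\Theta(Z)\|_2\to1\quad\text{and}\quad\langle Z,\Theta(Z)\rangle\to\omega\in[0,1]\quad\text{in probability},\qquad
\limsup q^{-1}\mathbb E\|\mathrm D\Theta(Z)\|_F^2<1 .$$

*Then, for every $\varepsilon>0$ and along a subsequence, $G$ and $Z$ can be coupled so that $\|G\Theta(Z)\|_2\le1-\omega+\varepsilon$ with high probability.*

*Proof.* For copies $Z,Z'$ with correlation $\rho\in[0,1]$, the Hermite expansion writes $\mathbb E\langle\Theta(Z),\Theta(Z')\rangle$ as a power series in $\rho$ with nonnegative coefficients. Its derivative at $1$ is $q^{-1}\mathbb E\|\mathrm D\Theta\|_F^2$. Along a subsequence it therefore converges uniformly to a nondecreasing strict contraction $\Psi$ of $[0,1]$. Gaussian concentration gives $\Psi(1)=1$.

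The sequence $\rho_0:=0$, $\rho_{j+1}:=\Psi(\rho_j)$ increases to $1$. We may assume $\varepsilon<1$. Let $l\ge2$ be the first index with $\rho_{l-1}\ge1-\varepsilon^2/4$.

Consider the $l\times l$ matrix with unit diagonal and off-diagonal entries $\rho_{\min(i,j)}$. A matrix with entries $\alpha_{\min(i,j)}$ is positive semidefinite whenever $\alpha$ is nonnegative and nondecreasing. Hence our matrix is positive semidefinite, and its leading block of order $l-1$ is positive definite. Let $(\lambda_{ji})$ be its lower triangular Cholesky factor.

Take $Z_0,w_1',\dots,w_l'$ to be independent copies of $Z$, independent of $G$. For $j=1,\dots,l$, perform the following steps.

1. Put $h_j:=\Theta(Z_{j-1})$. Extend $v_1,\dots,v_{j-1}$ by Gram–Schmidt to an orthonormal family $v_1,\dots,v_j$ whose span contains $h_j$.
2. Let $u_j$ be the normalized component of $Gv_j$ orthogonal to $u_1,\dots,u_{j-1}$.
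3. With $P_j$ the projection onto the span of $v_1,\dots,v_j$, set
$$w_j:=-(I-P_j)G^{\mathrm T}u_j+P_jw_j',\qquad Z_j:=\sum_{i\le j}\lambda_{ji}w_i .$$

Conditionally on the products revealed so far, the restriction of $G$ to the orthogonal complements of the chosen vectors is still a Gaussian matrix. Thus $w_1,\dots,w_l$ are independent copies of $Z$, independent of $Z_0$, and $\langle u_j,Gv_j\rangle\to1$ in probability. Each $Z_j$ has the law of $Z$.

By Gaussian concentration, $\langle h_i,h_j\rangle\to\Psi(\rho_{i-1})=\rho_i$ for $i<j$. Therefore $\langle v_i,h_l\rangle\to\lambda_{li}$. Splitting $w_i$ into $\lambda_{l-1,i}Z_{l-1}$ and a part independent of $Z_{l-1}$ gives $\langle w_i,h_l\rangle\to\omega\lambda_{l-1,i}$.

Since $Gv_j$ lies in the span of $u_1,\dots,u_j$, and $\|P_iw_i\|_2\to0$, we have

$$\langle u_i,Gh_l\rangle=\langle u_i,Gv_i\rangle\langle v_i,h_l\rangle-\langle w_i,(I-P_i)h_l\rangle\to\lambda_{li}-\omega\lambda_{l-1,i}.$$

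The vector $Gh_l$ lies in the span of $u_1,\dots,u_l$. Hence

$$\|Gh_l\|_2^2\to1-2\omega\rho_{l-1}+\omega^2\le(1-\omega)^2+\varepsilon^2/2 .$$

Take $Z=Z_{l-1}$. ∎

We can now state the second main result. Let $t_*>0$ solve

$$t_*^2\Big(k-\sum_{i\le r}\ell(x_i/t_*)\Big)=q\nu^2,\qquad\text{and put}\qquad\beta:=1-\frac1k\sum_{i\le r}f(x_i/t_*).\tag{18}$$

When $k>2r$ a solution exists, because $\ell$ is continuous and $0\le\ell\le M$. Moreover, $1/2<\beta\le1$.

**Theorem 5.6.** *Let $m=n$ and $p=1/2$, let $\mathcal A$ be Gaussian, and let $q/(rn)$ stay in a compact subset of $(4,\infty)$. If $\tau=(1+o(1))\beta t_*^{3/2}/2$, then every global minimizer $\hat X$ of (2) satisfies*

$$\|\hat X-X_R\|_F^2=t_*^2\sum_{i\le r}\ell(x_i/t_*)+o_P(d\nu^2)\le(1+o_P(1))\,q\nu^2\frac{Md}{q-Md}.\tag{19}$$

*Proof.* The inequality follows from (18) and Theorem 3.1(1). For the equality, rescale so that $t_*=1$, and write $\ell_i:=\ell(x_i)$ and $f_i:=f(x_i)$. With $\beta':=2\tau=\beta+o(1)$, problem (2) amounts to minimizing

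$$\mathcal F(H):=\frac1{2\beta'}\|\mathcal A(H)-\xi\|_2^2+\Delta\varphi(H).$$

Set $v_*:=\beta k/2+\sum_i(\sqrt{s(x_i)}-\sqrt{x_i})$. Note that $k$ and $r$ have the same order.

*Lower bound.* Given $H$, write $R(H)=t\sqrt k$. By (18), $\|H\|_F^2=k(t^2-1)+\sum_i\ell_i$. Take $c$ and $a$ as before Lemma 5.4, and use

$$\frac1{2\beta'}z_+^2\ge c\sqrt k\,z-\frac{\beta'kc^2}2 .$$

By (11), the comparison objective for $\mathcal F$ in Lemma 5.1 is at least

$$\frac k2(ct+a-c^2)+\sum_i\Big[\frac{c^2f_i}2-\frac{a\ell_i}2+e(x_i;a,c)\Big]-o_P(k)(1+ct),$$

uniformly in $H$. By (16), this equals

$$v_*+\Big(\frac k2-r\Big)K(t)+\sum_iJ(x_i,t)-o_P(k)(1+ct).$$

The sum is nonnegative by Lemma 5.4. The factor $k/2-r$ is at least a fixed multiple of $k$, and $K(t)/(1+ct)$ is bounded away from zero on $\{|t-1|\ge\varepsilon\}$. So for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that, with high probability,

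$$\mathcal F(H)\ge v_*+c_\varepsilon k\qquad\text{whenever }|R(H)/\sqrt k-1|\ge\varepsilon.\tag{20}$$

*Upper bound.* We show that $\min\mathcal F\le v_*+o_P(k)$. It suffices to work along subsequences, so assume that $\beta$ converges. Fix a small $\varepsilon>0$.

Form $X^\flat$ from $X_R$ by lowering the singular values in $(1-\varepsilon,1)$ to $1-\varepsilon$, and call its singular values $x_i^\flat$. This leaves $s(x_i)$ and $f_i$ unchanged, and changes $\sum_i\ell_i$ by $O(\varepsilon r)$.

Choose an odd $C^1$ function $\tilde\eta$ with bounded derivative that vanishes on $[0,y(1-\varepsilon/2)]$ and equals $\eta$ on $[3/2,\infty)$. Let $T(W)$ be obtained by applying $\tilde\eta$ to the singular values $y_j$ of $X^\flat+W$. The map $T$ is Lipschitz in the Frobenius norm, with a constant depending only on $\varepsilon$.

By Lemma 3.2, $y_i=y(x_i^\flat)+o_P(1)$ uniformly for $i\le r$, and $y_{r+1}\le\sqrt2+o_P(1)$. Hence

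$$\varphi(T)=\sum_i\sqrt{s(x_i)}+o_P(r).\tag{21}$$

For the same reason, $T-X^\flat$ is within $o_P(r)$ of minimizing the denoising objective with target $X^\flat$ and noise $W$. Theorem 3.3(2), applied with the identity operator, gives the first relation below. The second then follows from (14), (16) and (21):

$$\|T-X^\flat\|_F^2=\sum_i\ell(x_i^\flat)+o_P(r),\qquad\langle W,T-X^\flat\rangle=\sum_if_i+o_P(r).\tag{22}$$

The derivative $\mathrm DT$ is self-adjoint. Almost everywhere its eigenvalues are $\tilde\eta'(y_i)$ and, for $i<j$, the quotients $(\tilde\eta(y_i)\pm\tilde\eta(y_j))/(y_i\pm y_j)$ [6]. Indices $i,j\le r$ contribute $O(r^2)$ to $\|\mathrm DT\|_F^2$. With high probability, indices $i,j>r$ contribute nothing.

By interlacing, the empirical law of the numbers $\pm y_j$, $j>r$, converges to the semicircle law $\mu$ on $[-\sqrt2,\sqrt2]$. For $x>1/\sqrt2$ we have $\int(y(x)-z)^{-1}d\mu(z)=1/x$. Differentiation gives $\int(y(x)-z)^{-2}d\mu(z)=(x^2-\frac12)^{-1}$. Using $s(x)\le x$, we obtain

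$$\mathbb E\|\mathrm DT\|_F^2=2n\sum_{x_i\ge1}\frac{s(x_i)^2}{x_i^2-1/2}+o(rn)\le(4+o(1))rn.\tag{23}$$

Passing to expectations is valid because $\|\mathrm DT\|_F^2=O(n^2)$ always, and it is $O(rn)$ outside an event of exponentially small probability.

Put $\alpha^2:=k-\sum_i\ell(x_i^\flat)$. By (18), $\alpha=(1+O(\varepsilon))\nu\sqrt q$. Identify $\mathcal A$ with its $q\times n^2$ matrix and define

$$G:=\big[-\xi/(\nu\sqrt q),\ \mathcal A\big],\qquad\Theta(z_0,Z):=k^{-1/2}\big(\alpha,\ T(\sqrt kZ)-X^\flat\big).$$

By (22), (23) and the assumption on $q$, Lemma 5.5 applies with $\omega=1-\lim\beta$. It gives a coupling in which, with high probability,

$$\big\|\mathcal A(T-X^\flat)-\alpha\xi/(\nu\sqrt q)\big\|_2\le(\beta+2\varepsilon)\sqrt k .$$

Also $\|\mathcal A(X^\flat-X_R)\|_2\le2\varepsilon\sqrt r$ with high probability. Together with (21), these bounds give $\mathcal F(T-X_R)\le v_*+O(\varepsilon)k$. As $\varepsilon$ is arbitrary, $\min\mathcal F\le v_*+o_P(k)$.

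By (20), every minimizer $\hat H$ has $R(\hat H)^2=k+o_P(k)$. Thus $\|\hat H\|_F^2=\sum_i\ell_i+o_P(r)$. ∎

The parameter in Theorem 5.6 depends on the unknown spectrum, but it can be selected from the data. Hold out $\lceil\sqrt q\rceil$ measurements. On the others, solve (2) with $p=1/2$ for $\lceil\log q\rceil$ equally spaced values of $\tau$ in $[\frac15,1]\cdot(2n\nu^2)^{3/4}$. Let $\hat X_{\rm val}$ be the solution with the smallest residual on the held-out measurements.

**Corollary 5.7.** *Let $m=n$, let $\mathcal A$ be Gaussian, and let $q/(rn)$ stay in a compact subset of $(4,\infty)$. For every $X_R$, with high probability,*

$$\|\hat X_{\rm val}-X_R\|_F^2\le1.008\,\frac{qd\nu^2}{q-d}.$$

*No estimator satisfies this bound for all $X_R$ with a constant below $1$.*

*Proof.* Rescaling the retained measurements by $1+o(1)$ restores the Gaussian normalization. By (18), $1\le t_*^2/(2n\nu^2)\le2.01$. So $\beta t_*^{3/2}/2$ lies in $[0.25,0.85]\cdot(2n\nu^2)^{3/4}$, and the nearest grid point satisfies (19).

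Conditionally on the retained data, the squared held-out residual of a candidate $X$ is $q^{-1}R(X-X_R)^2$ times a $\chi^2_{\lceil\sqrt q\rceil}$ variable. By a union bound over the grid, the selected candidate minimizes $R^2$ up to a factor $1+o_P(1)$. Since $q$ and $d$ have the same order, it obeys the upper bound in (19).

For $q>2d$,

$$\frac{M(q-d)}{q-Md}\le\frac M{2-M}<1.008 .$$

The last assertion is Theorem 2.2. ∎

## 6. Concluding remarks

Under Gaussian noise, and in the measurement regimes treated here, the $l_2^2$-$l_p^p$ model is almost as accurate in the worst case as any estimator can be. An exponent that achieves this depends only on the shape of the matrix, and it equals $1/2$ for square matrices.

Three questions remain open. First, Theorem 5.6 concerns global minimizers for square matrices, and we have not given an efficient algorithm in its range of $q$. Second, the condition $q>4rn$ is used both in (20) and in (23), and the estimate (23) is attained when all the $x_i$ equal the critical value. The range $2rn<q\le4rn$ therefore needs a different argument. Third, entry sampling is not a near-isometry, so matrix completion is not covered by these theorems.
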